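# A Short Proof of Efficiency for the Distributed Bias-corrected Lasso in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the divide-and-combine estimator of Tang, Zhou and Song (2020) is asymptotically normal and efficient. Their theorem allows $N$ observations to be split into $K=O(N^{1/2-\xi})$ sub-datasets, with no joint restriction on $K$ and the number $s$ of signals among the $p$ covariates. In that generality the theorem is false, as we show by a Poisson model that can be solved in closed form. We prove it under the condition $Ks^{3/2}\log p=o(N^{1/2})$, which the same model shows to be sharp. We also use two side conditions, on the tuning and on the smallest sub-dataset, and show that neither can be dropped. The proof consists of one Chernoff bound, one convexity inequality and one Taylor expansion, followed by the central limit theorem.

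## 1. Introduction

We study inference on a fixed number of linear combinations of the coefficients of a generalized linear model (GLM), when the observations are held in $K$ separate sub-datasets. Tang, Zhou and Song [1] fit a lasso to each sub-dataset, correct it by one Newton step, and multiply the resulting Gaussian confidence densities. Their main result, Theorem 2 of [1], states that the maximizer of this product is asymptotically normal, with the covariance given by the Fisher information of the full data.

The combination is an inverse-variance weighted average. Such averages of unpenalized estimators were analyzed by Lin and Xi [2] and, through confidence distributions, by Liu et al. [3]. Zhou et al. [4] let $p$ diverge and obtained efficiency for $K=o(N^{1/2}/p)$ under a fourth-moment condition on the design. Restrictions on $K$ arise because averaging does not reduce the second-order bias of the local estimators; see Rosenblatt and Nadler [5].

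Bias correction of the lasso goes back to Zhang and Zhang [6] and van de Geer et al. [7]. Lee et al. [8] and Battey et al. [9] averaged corrected estimators, and their GLM results assume a sparse inverse information matrix. Apart from [1], the closest result is that of Xia et al. [10]. It treats the same Newton correction for $K=1$ and a random design, under $p^2=o(N)$ and $s\log p=o\{(N/p)^{1/2}\}$.

The proof in [1] quotes a lasso oracle inequality, bounds three remainders by trace calculations, and then treats consistency and normality of the combination separately. It shows that each local remainder is $o_p(n_k^{-1/2})$, where $n_k$ is the local sample size. For equal sizes this leaves an averaged error of $o_p\{(K/N)^{1/2}\}$, whereas the central limit theorem requires $o_p(N^{-1/2})$. This gap cannot be closed, because the statement as printed is false.

We make two contributions.

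1. We prove the theorem, with the necessary amendments, by a shorter argument that quotes no result on the lasso or on random matrices. We expand the product of each weight with its local estimator, which depends on the lasso through one smooth matrix function $G$. The only randomness to control is that of $O(p)$ fixed linear forms in the score.
2. We show that the resulting range of $K$ cannot be enlarged.

Several ingredients are standard. The convexity argument for the lasso is that of [11, Chapter 6] and [12]. The Newton identity underlies [1, 7, 10], and its deterministic use is in the spirit of Kuchibhotla [13].

Section 2 treats the individual sub-datasets and Section 3 their combination. Section 4 contains the counterexamples, and Section 5 discusses the scope of the results. Complete proofs are in the Appendix.

## 2. Bias-corrected Regressions for Sub-datasets

### 2.1. Model and Estimator

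The $k$th sub-dataset has a fixed $n_k\times p$ design $X_k$ with rows $x_{ki}^T$. Random designs are covered by Remark 3. All responses are independent, and $y_{ki}$ has density
$$
\exp[\{y\theta_{ki}-b(\theta_{ki})\}/\phi_k+c(y,\phi_k)],\qquad \theta_{ki}=x_{ki}^T\beta_0 .
$$
Put $N=\sum_kn_k$, $n_{\inf}=\min_kn_k$ and $s=\max(1,\|\beta_0\|_0)$. The target is $\gamma_0=H\beta_0$, where $H$ is a $q\times p$ matrix of fixed rank $q$ and bounded norm. Limits are taken as $n_{\inf}\to\infty$, and $K$, $p$ and $s$ may all diverge. We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive constants that do not depend on $k$ or $N$.

Dropping the index $k$, define
$$
S(\beta)=\frac1n\sum_i\{y_i-b'(x_i^T\beta)\}x_i,\qquad
A(\beta)=\frac1n\sum_i b''(x_i^T\beta)\,x_ix_i^T .
$$
The lasso $\hat\beta$ minimizes the convex function
$$
F(\beta)=\frac1n\sum_i\{b(x_i^T\beta)-y_ix_i^T\beta\}+\lambda\|\beta\|_1 ,
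$$
where the dispersion has been absorbed into $\lambda$. The bias-corrected estimator of $\gamma_0$ is
$$
\hat\gamma=H\{\hat\beta+A(\hat\beta)^{-1}S(\hat\beta)\}. \tag{1}
$$
We also use
$$
W(\beta)=\{HA(\beta)^{-1}H^T\}^{-1},\qquad G(\beta)=W(\beta)HA(\beta)^{-1},\qquad Z=S(\beta_0).
$$
The inverse information for $\gamma_0$ is $J=\phi W(\beta_0)^{-1}$. Given a dispersion estimate $\hat\phi$, it is estimated by $\hat J=\hat\phi W(\hat\beta)^{-1}$.

### 2.2. Large Sample Property

We now restore the index $k$. The first four conditions describe the setting of [1].

**(A1)** The entries of $X_k$ are uniformly bounded. The singular values of $n_k^{-1/2}X_k$, the dispersions $\phi_k$, and the values of $b''$ within a fixed distance of the $\theta_{ki}$ all lie in $[c,C]$.

**(A2)** $0\le\lambda_k\le C(\log p/n_k)^{1/2}$ and $sp\log p=o(n_{\inf})$.

**(A3)** $K=O(N^{1/2-\xi})$ for a fixed $\xi\in(0,1/2]$.

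**(A4)** $\max_k(n_k/\log n_k)^{1/2}|\hat\phi_k-\phi_k|=O_p(1)$.

Condition (A1) collects (C2) and (C4) of [1] and the bounds on the variance function stated after them. The sparsity requirement in (A2) is weaker than that of [1], which is
$$
p=O(n_{\inf}^\delta)\ \text{ with }\delta<1,\qquad \|\beta_0\|_0=o\{(n_{\inf}/p)^{1/2}/\log p\}. \tag{2}
$$
Condition (A4) is a uniform version of the root-$n$ consistency used in [1]. It is trivial for logistic and Poisson models, and we verify it for the Gaussian model in the Appendix. The two mean-zero hypotheses of [1] hold automatically because $EZ_k=0$. Its compatibility inequality follows from the Cauchy–Schwarz inequality.

We add three conditions.

**(B1)** $Ks^{3/2}\log p=o(N^{1/2})$.

**(B2)** If $p>n_k^{\xi/2}$, then $\lambda_k\ge\Lambda(\log p/n_k)^{1/2}$.

**(B3)** $K\le n_{\inf}^{\alpha}$ for a fixed $\alpha>0$.

The constant $\Lambda$ depends only on $\xi$, $\alpha$ and the constants in (A1), and is given in the proof.

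Condition (B1) is the substantive one. It follows from (A3) when $s$ is bounded. It follows from (2) when $K$ is bounded, since $s^{3/2}\le sp^{1/2}$. A lower bound such as (B2) is already needed for the oracle inequality quoted in [1]. Condition (B3) follows from (A3) when the $n_k$ are of comparable size.

Let $\tau_k=a(\log n_k/n_k)^{1/2}$, with a constant $a$ fixed in the proof. Set $d_k=p$ if $p\le n_k^{\xi/2}$, and $d_k=s$ otherwise.

**Theorem 1.** *Assume (A1), (A2), (B2), (B3) and $HH^T=I_q$. Then $\max_kd_k\tau_k\to0$. With probability tending to one, simultaneously for all $k$, the lasso has a unique solution and*
$$
\|W_k(\hat\beta_k)(\hat\gamma_k-\gamma_0)-G_k(\beta_0)Z_k\|\le Cd_k^{3/2}\tau_k^2, \tag{3}
$$
$$
\|G_k(\beta_0)Z_k\|\le C\tau_k,\qquad \|W_k(\hat\beta_k)-W_k(\beta_0)\|\le Cd_k\tau_k. \tag{4}
$$

The bound (3) is explicit, uniform in $k$, and already includes the random matrix weight. It can therefore be summed directly over the sub-datasets.

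## 3. Combined Estimation and Inference

The product of the $K$ confidence densities is maximized at
$$
\hat\gamma_{dac}=\Big(\sum_kn_k\hat J_k^{-1}\Big)^{-1}\sum_kn_k\hat J_k^{-1}\hat\gamma_k . \tag{5}
$$
Define
$$
J_{dac}=\Big(\sum_k\frac{n_k}{N}J_k^{-1}\Big)^{-1},\qquad
J_\gamma=H\Big\{\sum_k\frac{n_k}{N\phi_k}A_k(\beta_0)\Big\}^{-1}H^T .
$$
Thus $J_\gamma/N$ is the Cramér–Rao bound for $\gamma_0$ based on the full data.

**Theorem 2.** *Under (A1)–(A4) and (B1)–(B3), $\hat\gamma_{dac}$ is consistent, and*
$$
N^{1/2}J_{dac}^{-1/2}(\hat\gamma_{dac}-\gamma_0)\xrightarrow{d}\mathcal N(0,I_q),
$$
$$
(\hat\gamma_{dac}-\gamma_0)^T\Big(\sum_kn_k\hat J_k^{-1}\Big)(\hat\gamma_{dac}-\gamma_0)\xrightarrow{d}\chi^2_q .
$$
*In particular, suppose as in [1] that $J_k=J_\gamma$ for all $k$, with $J_\gamma$ not depending on $N$. Then*
$$
N^{1/2}(\hat\gamma_{dac}-\gamma_0)\xrightarrow{d}\mathcal N(0,J_\gamma).
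$$

The last statement is the conclusion of Theorem 2 of [1]. Taking $K=1$ gives the conclusion of its Theorem 1 over the whole range (2), under the tuning (B2).

**Remark 1.** Suppose the dispersions are equal and $p\le N^{1/4}$. Apply Theorem 2 to the pooled data with $K=1$, $\xi=1/2$ and $\lambda=0$. It shows that the centralized maximum likelihood estimator (MLE) has the same limit $\mathcal N(0,J_\gamma)$. For much larger $p$ the MLE itself need not be root-$N$ consistent (Example 1), and efficiency then means attaining $J_\gamma$.

**Remark 2.** In the Gaussian linear model $A$ is constant, so the left side of (3) vanishes and (B1) is not needed. For bounded $p$, (B3) can be relaxed to $\log K=o(n_{\inf})$. To see this, replace $\log n_k$ by $\log(Kn_k)$ in $\tau_k$ and (A4), and repeat the proof.

**Remark 3.** In [1], $J_k$ is written as an expectation. Suppose the rows of the designs are independent random vectors and (A1) holds almost surely. The proof then applies conditionally on the designs, and $J_k$ may be replaced by $EJ_k$, for the following reason.

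Take $HH^T=I_q$. Replacing $x_i$ by an independent copy $x_i'$ turns $A=A(\beta_0)$ into a matrix $A'$, and changes $J$ by at most
$$
Cp^{1/2}n^{-1}\big(\|HA^{-1}x_i\|+\|H(A')^{-1}x_i'\|\big).
$$
The Efron–Stein inequality [14, Theorem 3.1] bounds a variance by half the sum of the expected squared changes. Since $\sum_i\|HA^{-1}x_i\|^2\le Cn$, it gives $E\|J_k-EJ_k\|^2\le Cp/n_k\to0$.

## 4. Counterexamples

Write $\rho_N=Ks^{3/2}(\log p)/N^{1/2}$, so that (B1) says $\rho_N\to0$.

**Theorem 3.** *Let $s\le p$ be powers of two, and let $n_k=n$ be a multiple of $2p$. Let $\lambda_k=\kappa(\log p/n)^{1/2}$ for any fixed $\kappa>0$. Assume (A3), assume (2) with $\|\beta_0\|_0=s$, and suppose $\liminf\rho_N>0$. Then there is a Poisson model satisfying every hypothesis of Theorem 2 of [1], with $q=1$ and $J_k=J_\gamma=2/e$, in which*
$$
N^{1/2}(\hat\gamma_{dac}-\gamma_0)=\zeta_N+\{2\kappa^2e^{-2}+o_p(1)\}\rho_N,\qquad \zeta_N\xrightarrow{d}\mathcal N(0,2/e).
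$$

For instance, take $s=p$, $n=p^4$ and $K=p^2=N^{1/3}$. Then $\rho_N=p^{1/2}\log p$, and $N^{1/2}(\hat\gamma_{dac}-\gamma_0)$ diverges in probability. The models of Theorem 3 satisfy (B3), and they satisfy (B2) when $\kappa\ge\Lambda$. Hence (B1) is sharp, including its logarithm.

The next two examples satisfy the hypotheses of [1] and (B1). The first violates only (B2), and the second only (B3). Let $M_m$ be the Sylvester–Hadamard matrix of order $m$, a power of two. It is symmetric with entries $\pm1$, its first row is $\mathbf 1^T$, and $M_m^2=mI_m$.

**Example 1.** Take a Poisson model with $K=1$, $\beta_0=0$ and $\lambda=0$. Let $p$ be a power of four and $n=p^{3/2}$. The design stacks $n/p$ copies of $M_p$, and the target is the first coefficient. Let $\bar y_g$ be the mean response at row $g$ of $M_p$. Then $\hat\gamma$ is the MLE $p^{-1}\sum_g\log\bar y_g$.

We have $\max_g|\bar y_g-1|=o_p(1)$ and $p^{-1}\sum_g(\bar y_g-1)^2=\{1+o_p(1)\}p/n$. Expanding the logarithm gives
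$$
n^{1/2}\hat\gamma=O_p(1)-\{1/2+o_p(1)\}p^{1/4}.
$$
That the MLE can fail in this way unless $p^2/n\to0$ was shown by Portnoy [15].

**Example 2.** Take an intercept-only logistic model with $\beta_0=0$ and $\lambda_k=0$. Use one sub-dataset of size $K^3$ and $K-1$ sub-datasets of size $\lfloor\frac12\log_2K\rfloor$. With probability at least $1-(1-K^{-1/2})^{K-1}\to1$, some sub-dataset contains only ones. Its local estimator then does not exist.

## 5. Discussion

The efficiency claim of [1] holds in the range $K=o\{N^{1/2}/(s^{3/2}\log p)\}$, subject to (B2) and (B3), and can fail as soon as $K$ leaves that range. Sharpness is meant over all designs and targets allowed in [1]. Particular models can tolerate more sub-datasets, as Remark 2 shows. We have shown that (B2) and (B3) cannot be deleted, but we do not claim that they are the weakest possible conditions.

The event used in the proof does not depend on the $\lambda_k$. Data-driven tuning is therefore covered whenever it satisfies (A2) and (B2) with probability tending to one. We do not show that cross-validation has this property, so Corollary 1 of [1] is not reproved here.

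## Appendix: Proofs

### Proof of Theorem 1

We drop the index $k$. All bounds below are uniform in $k$.

If $p\le n^{\xi/2}$, then $d=p\le n^{1/4}$. Otherwise $d=s$ and $\log n\le(2/\xi)\log p$. In both cases, by (A2) and $d\le p\le n$,
$$
dp\tau^2\to0,\qquad d\tau\to0,\qquad \lambda\le C\tau. \tag{6}
$$
We take $\Lambda=2a(2/\xi)^{1/2}$, so that $\lambda\ge2\tau$ in the second case.

*Smoothness.* By (A1), a response $y$ whose natural parameter $\theta$ is within a small fixed distance of some $\theta_i$ satisfies
$$
\log Ee^{t\{y-b'(\theta)\}}=\{b(\theta+\phi t)-b(\theta)-\phi tb'(\theta)\}/\phi\le Ct^2,\qquad |t|\le c. \tag{7}
$$
Its absolute central moments up to order four are therefore bounded. So are its cumulants $\phi^2b'''(\theta)$ and $\phi^3b''''(\theta)$.

Since $|x_i^Tu|\le C\|u\|_1$, there is a constant $r>0$ such that the eigenvalues of $A$, and hence of $W$, lie in $[c,C]$ on the ball $\|\beta-\beta_0\|_1\le r$. On this ball each of $\partial_jA$ and $\partial_j\partial_lA$ equals $n^{-1}X^TDX$ for a bounded diagonal matrix $D$, and so has norm at most $C$. By the product rule and $\partial(A^{-1})=-A^{-1}(\partial A)A^{-1}$,
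$$
A,\ W,\ G\text{ and their first and second partial derivatives have norm at most }C\text{ on the ball.} \tag{8}
$$

*Step 1: the event.* For a fixed unit vector $w$ we have $|w^Tx_i|\le Cp^{1/2}$ and $\sum_i(w^Tx_i)^2\le Cn$. So (7) gives
$$
E\exp(tn\,w^TZ)\le\exp(C_1nt^2),\qquad |t|\le cp^{-1/2},
$$
with $C_1$ depending only on (A1). By (6) we may take $t=\pm\tau/(2C_1)$. With $a^2=4C_1(\alpha+2)$, Markov's inequality gives $P(|w^TZ|>\tau)\le2n^{-\alpha-2}$.

Apply this to the coordinate vectors and to the normalized nonzero rows of $G(\beta_0),\partial_1G(\beta_0),\dots,\partial_pG(\beta_0)$. These are at most $Cn$ vectors per sub-dataset. Outside an event of probability at most $CKn_{\inf}^{-\alpha-1}$, which tends to zero by (B3), every sub-dataset satisfies
$$
\|Z\|_\infty\le\tau,\qquad \|G(\beta_0)Z\|\le C\tau,\qquad \max_j\|\partial_jG(\beta_0)Z\|\le C\tau. \tag{9}
$$
The rest of the proof is deterministic given (9).

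*Step 2: the lasso.* Let $T=\{1,\dots,p\}$ in the first case, and let $T$ be the support of $\beta_0$ in the second. Then $|T|\le d$, and either $T^c$ is empty or $\lambda\ge2\tau$. For $\|u\|_1\le r$,
$$
\begin{aligned}
F(\beta_0+u)-F(\beta_0)&\ge c\|u\|^2-\tau\|u\|_1+\lambda(\|u_{T^c}\|_1-\|u_T\|_1)\\
&\ge c\|u\|^2+\tau\|u\|_1-(\lambda+2\tau)d^{1/2}\|u\|\\
&\ge \tfrac c2\|u\|^2+\tau\|u\|_1-Cd\tau^2 .
\end{aligned}
$$
Because $d\tau\to0$, this is eventually positive whenever $\|u\|_1=r$. By convexity, $F$ attains its minimum only inside the ball, where it is strictly convex. Thus $\hat\beta$ exists and is unique. Taking $u=\Delta:=\hat\beta-\beta_0$ and using $F(\hat\beta)\le F(\beta_0)$ gives
$$
\|\Delta\|\le Cd^{1/2}\tau,\qquad \|\Delta\|_1\le Cd\tau. \tag{10}
$$
Together with (8) and (9), this proves (4).

*Step 3: the expansion.* Let $\bar A=\int_0^1A(\beta_0+t\Delta)\,dt$, so that $S(\hat\beta)=Z-\bar A\Delta$. Substituting in (1) gives the identity
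$$
W(\hat\beta)(\hat\gamma-\gamma_0)=G(\hat\beta)Z+G(\hat\beta)\{A(\hat\beta)-\bar A\}\Delta .
$$
By (8) and (10), the last term has norm at most $C\|\Delta\|_1\|\Delta\|\le Cd^{3/2}\tau^2$.

For the other term, Taylor's formula and (8) give
$$
G(\hat\beta)=G(\beta_0)+\sum_j\Delta_j\,\partial_jG(\beta_0)+R,\qquad \|R\|\le C\|\Delta\|_1^2 .
$$
Hence, by (9) and (10),
$$
\|G(\hat\beta)Z-G(\beta_0)Z\|\le C\|\Delta\|_1\tau+C\|\Delta\|_1^2\,p^{1/2}\tau\le Cd\tau^2+Cd^{3/2}\tau^2(dp\tau^2)^{1/2}.
$$
Now (6) yields (3). ∎

### Proof of Theorem 2

Replacing $H$ by $LH$, with $L$ invertible, multiplies $\hat\gamma_{dac}-\gamma_0$ by $L$ and turns $J_k,\hat J_k$ into $LJ_kL^T,L\hat J_kL^T$. The standardized vector is then multiplied by a nonrandom orthogonal matrix, and the quadratic form is unchanged. We may therefore assume $HH^T=I_q$.

Write $G_k=G_k(\beta_0)$. By (A4), $\hat\phi_k^{-1}=\phi_k^{-1}+O_p(\tau_k)$ uniformly in $k$. Theorem 1 then gives
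$$
N^{-1}\sum_kn_k\hat J_k^{-1}=J_{dac}^{-1}+o_p(1),
$$
$$
\sum_kn_k\hat J_k^{-1}(\hat\gamma_k-\gamma_0)=U+O_p\Big(\sum_kd_k^{3/2}\log n_k\Big),
$$
where $U=\sum_{k,i}\phi_k^{-1}G_kx_{ki}\{y_{ki}-b'(\theta_{ki})\}$. By the definition of $d_k$, (A3) and (B1),
$$
\sum_kd_k^{3/2}\log n_k\le KN^{3\xi/4}\log N+(2/\xi)Ks^{3/2}\log p=o(N^{1/2}).
$$

The summands of $U$ are independent and centered. Since $G_kA_k(\beta_0)G_k^T=W_k(\beta_0)$, the covariance of $U$ is $NJ_{dac}^{-1}$, and the eigenvalues of $J_{dac}$ lie in $[c,C]$. The third absolute moments of the summands add up to at most
$$
Cp^{1/2}\sum_{k,i}\|G_kx_{ki}\|^2\le Cp^{1/2}N=o(N^{3/2}).
$$
Lyapunov's theorem gives $N^{-1/2}J_{dac}^{1/2}U\xrightarrow{d}\mathcal N(0,I_q)$. All assertions follow from (5) and Slutsky's theorem. ∎

### Verification of (A4) for the Gaussian model

The estimator in [1] is $\hat\phi=\|Y-X\hat\beta\|^2/(n-\|\hat\beta\|_0)$. We work on the event (9).

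First, $\|\hat\beta\|_0\le Cd$. This is trivial if $d=p$. Otherwise $|S_j(\hat\beta)|=\lambda\ge2\tau$ whenever $\hat\beta_j\ne0$, so that $|(\bar A\Delta)_j|\ge\tau$, and the claim follows from (10).

Next, with $\varepsilon=Y-X\beta_0$, (9) and (10) give
$$
n^{-1}\|Y-X\hat\beta\|^2=n^{-1}\|\varepsilon\|^2+O(d\tau^2).
$$
The Chernoff bound for $\chi^2_n$ gives $|n^{-1}\|\varepsilon\|^2-\phi|\le C\tau$ with probability at least $1-2n^{-\alpha-1}$. Since $d\tau^2$ and $d/n$ are $o(\tau)$, a union bound over $k$ proves (A4). ∎

### Proof of Theorem 3

*The model.* Let $M=M_s$, so that $M\mathbf 1=s\mathbf e_1$ and $M\mathbf e_1=\mathbf 1$. Every $X_k$ is the same block diagonal matrix. Its first block stacks $n/(2s)$ copies of $M$. Its second block stacks $n/(2p)$ copies of the first $p-s$ columns of $M_p$; these rows are zero if $p=s$. Thus $n^{-1}X_k^TX_k=I_p/2$.

Let $\beta_0$ have $1/s$, and $H$ have $s^{-1/2}$, in each of the first $s$ coordinates, with zeros elsewhere. Every linear predictor is 0 or 1, so (A1) holds. The lasso and its correction separate over the two blocks, and only the first block affects $\hat\gamma_{dac}$. We restrict all vectors and matrices to it.

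Let $\bar y_g$ be the mean response at row $g$ of $M$, and put $\mu=\exp(M\beta)$ coordinatewise. Then
$$
S(\beta)=(2s)^{-1}M(\bar y-\mu),\qquad A(\beta)=(2s)^{-1}M\operatorname{diag}(\mu)M .
$$
Hence $A(\beta)\mathbf 1=(\mu_1/2)\mathbf 1$ and $W(\beta)=\mu_1/2$. Since $M\beta_0=\mathbf e_1$, we have $\gamma_0=s^{-1/2}$ and $J_k=J_\gamma=2/e$.

*The lasso.* Put $t=2s\lambda$ and define
$$
\hat\mu=\bar y-t\mathbf e_1,\qquad \hat\beta=s^{-1}M\log\hat\mu .
$$
By (A3), $K=o(n)$. A Chernoff bound and a union bound show that, with probability tending to one, all $Ks$ group means are within $C(s\log n/n)^{1/2}$ of their expectations.

Also $s^3\log n=o(n)$. This is clear if $p\le n^{1/4}$, and it follows from (2) otherwise. Therefore, in every sub-dataset,
$$
\|\log\hat\mu-\mathbf e_1\|_1\le C(s^3\log n/n)^{1/2}\to0,
$$
and so $s\hat\beta_j\ge1-\|\log\hat\mu-\mathbf e_1\|_1>0$ for all $j$. Since $S(\hat\beta)=\lambda\mathbf 1$, the vector $\hat\beta$ satisfies the optimality conditions and is the lasso solution.

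*The bias.* Let $\eta_k$ be the value of $\bar y_1-e$ in sub-dataset $k$, and let $z_k=e+\eta_k-t$ be the value of $\hat\mu_1$. By (1), $s^{1/2}\hat\gamma_k=\log z_k+t/z_k$, and the weight in (5) is proportional to $z_k$. Consequently
$$
s^{1/2}(\hat\gamma_{dac}-\gamma_0)=\frac{\sum_k(z_k\log z_k-z_k+t)}{\sum_kz_k}.
$$
We have $\max_k|z_k-e|=o_p(1)$, and $z\log z-z=(z-e)+\{1+o(1)\}(z-e)^2/(2e)$ as $z\to e$. Thus
$$
s^{1/2}(\hat\gamma_{dac}-\gamma_0)=\frac{1+o_p(1)}{eK}\sum_k\eta_k+\frac{1+o_p(1)}{2e^2K}\sum_k(\eta_k-t)^2 . \tag{11}
$$

The average $K^{-1}\sum_k\eta_k$ is the centered mean of $N/(2s)$ independent Poisson variables with mean $e$. So the first term of (11), multiplied by $(N/s)^{1/2}$, converges in distribution to $\mathcal N(0,2/e)$.

For the second term, $\liminf\rho_N>0$ and (A3) force $s\log p\to\infty$. Hence $E\eta_k^2=2es/n=o(t^2)$, and
$$
K^{-1}\sum_k(\eta_k-t)^2=\{1+o_p(1)\}t^2 .
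$$
Finally, $(N/s)^{1/2}t^2=4\kappa^2\rho_N$, which completes the proof. ∎
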